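\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sup}{S^{\uparrow}}
\newcommand{\Iup}{I^{\uparrow}}
\newcommand{\Fup}{\mathrm{F}^{\uparrow}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{Variance Growth and the Fano Factor for Non-Zero Level Crossings in Stationary Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rawat, Morone, Heeger and Martiniani recently expressed the variance and Fano factor of the crossings of one level by a stationary Gaussian process as single integrals. Their long-time formulae assume rapidly decaying correlations. We extend the exact variance formula to finite, positively weighted sums of crossing counts, and we determine its long-time behavior whenever the levels are not all zero. Assuming only that the counts have finite variance, we find the order of growth of the variance and a necessary and sufficient condition for the Fano factor formula to hold. If the correlation function tends to zero, however slowly, we also find the leading asymptotics. For one non-zero level the answer involves the first four Wiener chaoses. For several levels, the number of chaoses involved is set by the first even moment at which the distribution of the crossed level differs from a centered Gaussian. As a consequence, the Fano factor of a given process is finite at every non-zero level, at none, or at exactly one pair $\pm u_*$. All three cases occur. In an oscillatory model with arbitrarily slow power-law correlations, sufficiently many thresholds placed at scaled Gauss--Hermite nodes restore a finite Fano factor.
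\end{abstract}

Counts of threshold crossings are used to model neuronal spikes and load cycles, and to estimate the bandwidth of a random signal. For a stationary Gaussian process, Rice's formula \cite{rice} gives the mean count from the behavior of the correlation function $r$ at the origin. The reliability of a count is measured by its variance, which depends on $r$ at every lag.

The usual summary is the Fano factor, the long-time ratio of variance to mean. It is finite only when the variance grows linearly with the observation time $T$, and long memory can make the growth faster. This raises two questions. For which processes and levels is the Fano factor finite? When it is infinite, how fast does the variance grow?

The second moment of a crossing count is given by the integral formula of Cram\'er and Leadbetter \cite{CL}. It is finite exactly under Geman's condition \cite{geman,KL06}. Steinberg \emph{et al.} \cite{steinberg} obtained a single-integral form at the mean level, and Rawat \emph{et al.} \cite{RMHM} obtained one at an arbitrary level. Do, Nguyen and O'Rourke \cite{DNO} give a related two-point formula for non-centered processes. The long-time formulae of \cite{RMHM} are derived under the assumption
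\begin{equation}
\int_0^\infty t\,\bigl(|r|+|r'|+|r''|\bigr)\,\dd t<\infty . \label{eq:old}
\end{equation}
The Wiener chaos expansions of Slud \cite{slud} and of Kratz and Le\'on \cite{KL01} give weaker sufficient conditions for linear growth. Gass \cite{gass} gives a spectral expression for the variance of each chaos. For smooth fields, he also shows that the chaoses of order at least $k$ contribute at most linearly when the covariance of the field and its gradient lies in $L^k$.

The closest earlier result concerns the mean level. With the normalization $r(0)=-r''(0)=1$, Assaf, Buckley and Feldheim \cite{ABF} showed under a mild mixing condition that the variance of the number of zeros has order $\int_0^T(T-t)(r+r'')^2\,\dd t$. See also Lachi\`eze-Rey \cite{LR} for the lower bound. The extension of such bounds to other levels is proposed in \cite{RMHM}.

We carry out this extension with no mixing condition, and for weighted counts at several levels, as used in bandwidth estimation \cite{lindgren}. The answer has a different form from the one for zeros, where the second chaos controls all the others. At a level $0<|u|<1$ the second chaos cancels at the frequency $\sqrt{1-u^2}$. A cancellation of this kind was observed for fields on the sphere by Marinucci, Rossi and Vidotto \cite{MRV}. We show that the fourth chaos never cancels there, that it can dominate, and that no higher chaos affects the order of the variance. With several levels, the dominant chaos can have any even order.

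Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} states the main theorem and its form for a single level. Section~\ref{sec:app} applies it to processes with power-law correlations. The appendices contain the full proofs.

\section{Description of the Problem}\label{sec:problem}

Let $X_t$ be a centered stationary Gaussian process with continuous paths and a non-constant, twice differentiable correlation function $r(t)=\E[X_0X_t]$. As in \cite{RMHM}, write $p=r'$ and $q=-r''$. We choose units in which $r(0)=q(0)=1$, so that $|r|,|p|,|q|\le1$. Our only further standing assumption on the process is Geman's condition
\begin{equation}
\int_0^{1}\frac{r''(t)-r''(0)}{t}\,\dd t<\infty. \label{eq:geman}
\end{equation}
For each level, it is equivalent to finiteness of the second moment of the number of crossings in a bounded interval \cite{KL06}. The function $r$ need not decay and may be periodic.

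Let $N_u^\uparrow(T)$ and $N_u(T)$ be the numbers of upcrossings and of all crossings of the level $u$ in $(0,T]$. Fix distinct levels $u_1,\dots,u_n$, \emph{not all zero}, and weights $w_i>0$. Set
\begin{equation}
\Sup(T)=\sum_i w_iN_{u_i}^\uparrow(T),\qquad S(T)=\sum_i w_iN_{u_i}(T).
\end{equation}
A single level corresponds to $n=1$ and $w_1=1$. The Fano factor is $\Fup=\lim_{T\to\infty}\Var[\Sup(T)]/\E[\Sup(T)]$. We call it finite when the limit exists and is finite.

\subsection{Mean of the Counting Processes}

Put $\mu_i=e^{-u_i^2/2}/(2\pi)$, $\mu=\sum_iw_i\mu_i$ and $\hat\mu=\sum_iw_i^2\mu_i$. Rice's formula gives $\E[\Sup(T)]=\mu T$ and $\E[S(T)]=2\mu T$. Let $U$ be a random level with $\PP(U=u_i)=w_i\mu_i/\mu$, and set
\begin{equation}
\nu=\E[U^2]>0,\qquad s=1-\nu .
\end{equation}
Define $m$ as the least positive integer for which
\begin{equation}
\kappa:=\E[U^{2m}]-(2m-1)!!\,\nu^m\neq0 . \label{eq:kappa}
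\end{equation}
We have $2\le m\le2n$. Indeed, the even polynomial $\prod_i(x^2-u_i^2)^2$ has mean zero under the law of $U$ and positive mean under a Gaussian law. For a single level, $m=2$ and $\kappa=-2u^4$.

\subsection{Variance of the Counting Processes}

Let $\phi,\Phi$ be the standard normal density and distribution function. Let $\phi_2(\cdot,\cdot;\varrho)$ and $\Phi_2(\cdot,\cdot;\varrho)$ be their bivariate versions with correlation $\varrho$. At lags where $|r|<1$, the weighted density of pairs of upcrossings is $K=\sum_{i,j}w_iw_jK_{ij}$, where
\begin{equation}
K_{ij}=\phi_2(u_i,u_j;r)\,\E\bigl[\dot X_0^+\dot X_t^+\mid X_0=u_i,X_t=u_j\bigr] \label{eq:K}
\end{equation}
and $\dot X$ is the mean-square derivative. We write
\begin{equation}
\Iup=K-\mu^2,\qquad M_T[f]=\int_0^T\Bigl(1-\frac tT\Bigr)f(t)\,\dd t .
\end{equation}

The growth of the variance will be expressed through finitely many polynomials in $r,p,q$. Let
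\begin{equation}
\begin{aligned}
a(x)&=e^{-x^2/2}\,\E[e^{Ux}]=\textstyle\sum_k a_kx^k,\\
B(y)&=e^{-y^2/2}+y\int_0^ye^{-z^2/2}\,\dd z .
\end{aligned}
\end{equation}
Let $A_k$ be the homogeneous part of degree $k$ in the Taylor series of $A(x,y)=a(x)B(y)$, and put
\begin{equation}
P_k=A_k\bigl(r\partial_x+p\partial_y,\;q\partial_y-p\partial_x\bigr)A_k(x,y).
\end{equation}
This is a homogeneous polynomial of degree $k$ in $r,p,q$. If $U$ is symmetric, $P_k=0$ for odd $k$. For a single level, $P_1=u^2r$ and
\begin{multline}
P_3=\frac{u^2}{6}\bigl[(3-u^2)^2r^3-6(3-u^2)rp^2\\+3rq^2-6p^2q\bigr]. \label{eq:P3}
\end{multline}

The notation $f\asymp h$ means that $f/h$ lies between two positive constants for all large $T$. Constants may depend on the process, the levels and the weights.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:geman}, with positive weights and levels not all zero. Define
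\begin{equation}
\begin{aligned}
g&=q-sr=-\bigl(r''+(1-\nu)r\bigr),\\
\Omega&=P_1+P_3+\dots+P_{2m-1},\\
\Psi&=\Omega+\frac{g^2}{2}+\frac{\kappa^2}{(2m)!}\,r^{2m},\qquad \Lambda(T)=M_T[\Psi].
\end{aligned}
\end{equation}

\emph{(a) Exact variance.} For every $T>0$,
\begin{equation}
\Var[\Sup(T)]=\hat\mu\!\!\sum_{\tau:\,r(\tau)=1}\!\!(T-|\tau|)^++2T\,M_T[\Iup]. \label{eq:exact}
\end{equation}
Here $K_{ij}=\phi_2(u_i,u_j;r)\,\sigma^2J(\xi,\eta;\varrho)$, with
\begin{equation}
\begin{aligned}
\sigma^2&=1-\frac{p^2}{1-r^2},&\sigma^2\varrho&=q-\frac{rp^2}{1-r^2},\\
\sigma\xi&=\frac{p\,(ru_i-u_j)}{1-r^2},&\sigma\eta&=\frac{p\,(u_i-ru_j)}{1-r^2},
\end{aligned}\label{eq:regression}
\end{equation}
\begin{multline}
J=(\xi\eta+\varrho)\Phi_2(\xi,\eta;\varrho)+(1-\varrho^2)\phi_2(\xi,\eta;\varrho)\\
+\xi\phi(\eta)\Phi\Bigl(\frac{\xi-\varrho\eta}{\sqrt{1-\varrho^2}}\Bigr)
+\eta\phi(\xi)\Phi\Bigl(\frac{\eta-\varrho\xi}{\sqrt{1-\varrho^2}}\Bigr). \label{eq:J}
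\end{multline}
The cases $\sigma=0$ and $|\varrho|=1$ are read by continuity.

\emph{(b) Order of growth.} Each $M_T[P_k]$ is non-negative, and
\begin{equation}
\Var[\Sup(T)]\asymp T\Lambda(T). \label{eq:order}
\end{equation}

\emph{(c) Leading asymptotics.} If $r(t)\to0$ as $t\to\infty$, there is a constant $b$ such that
\begin{equation}
\frac{\Var[\Sup(T)]}{T}=2\mu^2\Lambda(T)+b+o\bigl(\Lambda(T)\bigr). \label{eq:sharp}
\end{equation}

\emph{(d) Fano factor.} $\Fup$ is finite if and only if
\begin{equation}
\int_0^\infty\bigl(g^2+r^{2m}\bigr)\,\dd t<\infty \label{eq:criterion}
\end{equation}
and $M_T[\Omega]$ has a finite limit $L$. In that case
\begin{equation}
\Fup=\frac{\hat\mu}{\mu}+2\mu L+\frac2\mu\int_0^\infty\bigl(\Iup-\mu^2\Omega\bigr)\,\dd t, \label{eq:fano1}
\end{equation}
and the improper integral converges. The simpler formula
\begin{equation}
\Fup=\frac{\hat\mu}{\mu}+\frac2\mu\int_0^\infty\Iup\,\dd t \label{eq:fano2}
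\end{equation}
holds, with a convergent improper integral, if and only if \eqref{eq:criterion} holds and $\int_0^\infty\Omega\,\dd t$ converges.
\end{theorem}

\textit{Proof sketch.} Part (a) is a standard Kac--Rice computation, and the main content is in (b)--(d). The degree-$k$ Taylor term of $\Iup$ in $(r,p,q)$ is the covariance of the $k$th Wiener chaos, so each such term gives a lower bound on the variance. Total time derivatives contribute only $O(T)$. Modulo these, the even terms of degree less than $2m$ are multiples of $g^2$, because they are the same as for a Gaussian $U$. The term of degree $2m$ is $\mu^2\kappa^2r^{2m}/(2m)!$ plus a multiple of $g$. Hence the variance controls $M_T[r^{2m}]$. This quantity, together with $M_T[g^2]$, in turn controls the Taylor remainder and the contribution of all lags at which $|r|>1/2$. The details are in Appendix~\ref{app:up}.

For a single level and $|r(t)|<1$ at all $t\ne0$, the first term in \eqref{eq:exact} is the mean. Moreover $\eta=-\xi$, and $\Phi_2(\xi,-\xi;\varrho)$ is twice Owen's $T$ function at $\bigl(\xi,\sqrt{(1+\varrho)/(1-\varrho)}\bigr)$. Thus (a), which also holds for $u=0$, contains the main theorem of \cite{RMHM}. Equation~\eqref{eq:fano2} is their Fano factor formula, and (d) replaces \eqref{eq:old} by the exact condition for its validity at $u\neq0$. The next result spells this out.

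\begin{theorem}[Proved in Appendix~\ref{app:single}]\label{thm:single}
Assume \eqref{eq:geman} and let $u\ne0$. Then
\begin{equation}
\Var[N_u^\uparrow(T)]\asymp\int_0^T(T-t)\,(\chi_u+\psi_u)\,\dd t,
\end{equation}
where $\chi_u=r$ if $|u|\neq1$, $\chi_u=r+\frac23r^3$ if $|u|=1$, and
\begin{equation}
\psi_u=\begin{cases}\bigl(r''+(1-u^2)r\bigr)^2+r^4,&0<|u|\le1,\\[2pt]
r^2+(r'')^2,&|u|>1.\end{cases}
\end{equation}
The Fano factor is finite if and only if $\psi_u$ is integrable and $M_T[\chi_u]$ has a finite limit. Formula \eqref{eq:fano2} holds with a convergent integral if and only if $\psi_u$ is integrable and $\int_0^\infty\chi_u\,\dd t$ converges.
\end{theorem}

\begin{corollary}[Proved in Appendix~\ref{app:single}]\label{cor:tri}
Under \eqref{eq:geman}, the set of levels $u\ne0$ with finite Fano factor is either empty, or $\R\setminus\{0\}$, or a single pair $\{\pm u_*\}$ with $0<u_*\le1$.
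\end{corollary}

\begin{corollary}[Proved in Appendix~\ref{app:cross}]\label{cor:cross}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}
\Var[S(T)]=4\Var[\Sup(T)]-\Var[\Delta_T],
\end{equation}
where $\Delta_T=\sum_iw_i(\mathbf 1_{X_T>u_i}-\mathbf 1_{X_0>u_i})$ is bounded. The growth rates and finiteness criteria above therefore hold for total crossings, whose Fano factor is $2\Fup$.
\end{corollary}

\section{Applications}\label{sec:app}

\subsection{Rational Quadratic Correlation Function}

Let $r(t)=(1+t^2/(2\alpha))^{-\alpha}$ with $\alpha>0$. Condition \eqref{eq:old} requires $\alpha>1$. By Theorem~\ref{thm:single}, the Fano factor at any $u\ne0$ is finite exactly when $\alpha>1/2$, and it is then given by \eqref{eq:fano2}. This range includes the value $\alpha=0.75$ plotted in \cite{RMHM}. The family realizes the first two cases of Corollary~\ref{cor:tri}.

\subsection{Oscillatory Long Memory}

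For $0<\lambda<1$ and $\alpha>0$, consider
\begin{equation}
r(t)=h(t)\cos\lambda t,\quad h(t)=\Bigl(1+\frac{(1-\lambda^2)t^2}{2\alpha}\Bigr)^{-\alpha}. \label{eq:osc}
\end{equation}
This is a smooth normalized correlation function. Its envelope satisfies $h\sim c_\alpha t^{-2\alpha}$, where $c_\alpha=(2\alpha/(1-\lambda^2))^\alpha$.

\begin{corollary}[Proved in Appendix~\ref{app:osc}]\label{cor:osc}
Take \eqref{eq:osc}, with levels and weights as in Theorem~\ref{thm:main}. If $\nu\ne1-\lambda^2$, put
\[
\beta=4\alpha,\qquad C_0=\tfrac12\mu^2c_\alpha^2(\nu-1+\lambda^2)^2.
\]
If $\nu=1-\lambda^2$, put
\[
\beta=4m\alpha,\qquad C_0=\frac{2\mu^2\kappa^2c_\alpha^{2m}}{4^m(m!)^2}.
\]
For $\beta>1$ the Fano factor is finite and given by \eqref{eq:fano2}. Otherwise
\begin{equation}
\Var[\Sup(T)]\sim\begin{cases}C_0\,T\log T,&\beta=1,\\[2pt]
\dfrac{C_0\,T^{2-\beta}}{(1-\beta)(2-\beta)},&\beta<1.\end{cases}
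\end{equation}
\end{corollary}

For a single level the distinguished value is $u_*=\sqrt{1-\lambda^2}$. When $1/8<\alpha\le1/4$, the Fano factor is finite at $\pm u_*$ and at no other non-zero level. This is the third case of Corollary~\ref{cor:tri}, and here $r$ is not even square integrable. When $\alpha<1/8$, the variance has order $T^{2-8\alpha}$ at $\pm u_*$, where the fourth chaos dominates, and order $T^{2-4\alpha}$ at the other non-zero levels.

\subsection{Thresholds at Gauss--Hermite Nodes}

Keep the process \eqref{eq:osc} and let $n\ge2$. Let $x_i$ and $\pi_i>0$ be the nodes and weights of the $n$-point Gauss quadrature for the standard normal law. Choose
\begin{equation}
u_i=\sqrt{1-\lambda^2}\,x_i,\qquad w_i=\pi_i\,e^{u_i^2/2}.
\end{equation}
Then $\PP(U=u_i)=\pi_i$ and $\nu=1-\lambda^2$. The quadrature is exact up to degree $2n-1$. It assigns the value $0$ to the square of the monic Hermite polynomial of degree $n$, whose Gaussian mean is $n!$. Hence $m=n$ and $\kappa=-n!\,\nu^n$, and Corollary~\ref{cor:osc} applies with
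\begin{equation}
\beta=4n\alpha,\qquad C_0=2\mu^2(\nu c_\alpha/2)^{2n}.
\end{equation}
The weighted count has a finite Fano factor exactly when $n>1/(4\alpha)$. For smaller $n$, the chaos of order $2n$ dominates.

\section{Discussion}

Theorem~\ref{thm:main} identifies three sources of superlinear variance: the odd chaoses, the square of $r''+(1-\nu)r$, and the power $r^{2m}$. The coefficient of the last one measures how far the distribution of the crossed level is from a centered Gaussian. This accounts for the simpler answer for zeros in \cite{ABF}. The point mass at $0$ is the only finitely supported centered Gaussian law, so no power of $r$ appears there.

Our treatment of non-decaying correlations relies on the term $r^{2m}$. It therefore gives no new growth estimate for the zero level alone. The constants in \eqref{eq:order} are not claimed to be uniform in the levels, and the leading asymptotics are obtained only when $r\to0$. A description that is uniform as $u\to0$, and the limit laws in the regimes of Corollary~\ref{cor:osc}, are natural next questions.

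\clearpage
\onecolumn
\appendices
\numberwithin{equation}{section}

\section{Theory for the Upcrossing Process}\label{app:up}

Throughout, $C$ and $c$ are positive constants that do not depend on $t$ or $T$. We put
\[
R=|r|+|p|+|q|\le3,\qquad W=g^2+r^{2m}+p^{2m}.
\]
Since $q=sr+g$ and $g$ is bounded, $R^{2m}\le CW$. The symbol $Q_j$ denotes a homogeneous polynomial of degree $j$ in $r,p,q$, which may change from line to line.

On functions of $(r,p)$, the time derivative acts as $D=p\,\partial_r-q\,\partial_p$. For polynomials we write $f\equiv h$ if $f-h=D\Gamma$, where $\Gamma(r,p)$ is a polynomial that is odd in $p$. Such a $\Gamma$ vanishes at $t=0$, so
\begin{equation}
M_T[D\Gamma]=\frac1T\int_0^T\Gamma(r,p)\,\dd t=O(1),\qquad M_T[D(rp)]=\frac{r(T)^2-1}{2T}. \label{eq:boundary}
\end{equation}
For homogeneous polynomials $f,h$ in $(x,y)$ of the same degree, set
\[
\langle f,h\rangle=f(r\partial_x+p\partial_y,\;q\partial_y-p\partial_x)\,h(x,y).
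\]
We have $\E[X_0\dot X_t]=p$, $\E[\dot X_0X_t]=-p$ and $\E[\dot X_0\dot X_t]=q$. By Wick's formula \cite{janson}, $\langle f,h\rangle$ is the expected product of the Wick polynomials $\wick{f(X_0,\dot X_0)}$ and $\wick{h(X_t,\dot X_t)}$. Thus, in positive degree,
\begin{equation}
2T\,M_T[\langle f,f\rangle]=\Var\Bigl[\int_0^T\wick{f(X_t,\dot X_t)}\,\dd t\Bigr]\ge0. \label{eq:positive}
\end{equation}
In particular $M_T[P_k]\ge0$ and $M_T[r^k]\ge0$ for all $k\ge1$.

\subsection{Variance of Upcrossings}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $J_1,J_2$ be compact intervals with dyadic endpoints such that $|r(t_2-t_1)|<1$ on $J_1\times J_2$. Take $\delta=2^{-l}$ and $Y_t=(X_{t+\delta}-X_t)/\delta$. As $l\to\infty$, the number of grid cells in $J_1$ with $X_t<u_i<X_{t+\delta}$ increases almost surely to the number of upcrossings of $u_i$ in $J_1$. The same holds for $u_j$ and $J_2$. The probability that the cells starting at $t_1$ and $t_2$ are both counted is
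\[
\delta^2\int_0^\infty\!\!\int_0^\infty\PP\bigl(Y_{t_1}>z_1,\,Y_{t_2}>z_2\mid X_{t_1}=u_i-\delta z_1,\,X_{t_2}=u_j-\delta z_2\bigr)\,\phi_2(u_i-\delta z_1,u_j-\delta z_2;r)\,\dd z_1\dd z_2 .
\]
The conditional variances are at most $1$ and the conditional means are $O(1+\delta|z|)$, uniformly on $J_1\times J_2$. For small $\delta$ the integrand is therefore at most $Ce^{-c|z|^2}$. Also $Y_t\to\dot X_t$ in mean square, uniformly in $t$. Summing over cells and using dominated convergence shows that the expected product of the two upcrossing counts is $\iint_{J_1\times J_2}K_{ij}(t_2-t_1)\,\dd t_1\dd t_2$. Hence $K$ is the weighted pair density on the open set $\{|r(t_2-t_1)|<1\}$.

The set $\{\tau:|r(\tau)|=1\}$ is a closed proper subgroup of $\R$, so it is discrete. If $r(\tau)=-1$, then $X_{t+\tau}=-X_t$ for all $t$, and no two upcrossings are at lag $\tau$. If $r(\tau)=1$, then $X_{t+\tau}=X_t$, and every upcrossing is repeated at lag $\tau$ at the same level. Therefore
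\begin{equation}
\E[\Sup(T)^2]=\int_\R(T-|t|)^+\,\omega(\dd t),\qquad \omega(\dd t)=\hat\mu\sum_{\tau:\,r(\tau)=1}\delta_\tau(\dd t)+K(t)\,\dd t. \label{eq:omega}
\end{equation}
Since $K$ is even, subtracting $\mu^2T^2$ gives \eqref{eq:exact}.

By Gaussian regression, under the conditioning in \eqref{eq:K} the pair $(\dot X_0,\dot X_t)$ has means $\sigma\xi,\sigma\eta$, common variance $\sigma^2$ and covariance $\sigma^2\varrho$, as in \eqref{eq:regression}. It remains to identify \eqref{eq:J} with $\E[(\xi+Z_1)^+(\eta+Z_2)^+]$, for standard normals $Z_1,Z_2$ of correlation $\varrho$. This is a classical truncated moment \cite{rosenbaum}. It can be checked directly: the two expressions agree at $\varrho=0$, and both have $\varrho$-derivative $\Phi_2(\xi,\eta;\varrho)$.
\end{proof}

\subsection{Chaos Components and the Taylor Expansion}

The first lemma is a form of the expansion in \cite{slud,KL01}, and we include its short proof. Put $A^\uparrow(x,y)=a(x)\bigl(B(y)+\sqrt{\pi/2}\,y\bigr)$. Direct integration gives
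\begin{equation}
\sum_iw_i\,\phi(u_i-x)\int_0^\infty z\,\phi(z-y)\,\dd z=\mu A^\uparrow(x,y). \label{eq:gen}
\end{equation}
Let $A_k^\uparrow$ be the homogeneous parts of $A^\uparrow$, and let $P_k^\uparrow=\langle A_k^\uparrow,A_k^\uparrow\rangle$.

\begin{lemma}\label{lem:chaos}
For every $k\ge1$ and $T>0$, $\Var[\Sup(T)]\ge2\mu^2T\,M_T[P_k^\uparrow]$.
\end{lemma}

\begin{proof}
Let $\zeta$ belong to the Gaussian space generated by $X$. The function $f(t)=\E[\zeta X_t]$ is continuously differentiable. By the Cameron--Martin theorem, weighting by $e^{\theta\zeta-\theta^2\E[\zeta^2]/2}$ replaces $X$ by $X+\theta f$. Rice's formula for upcrossings of a $C^1$ curve \cite[Ch.~13]{CL} and \eqref{eq:gen} then give
\[
\E\bigl[\Sup(T)\,e^{\theta\zeta-\theta^2\E[\zeta^2]/2}\bigr]=\mu\int_0^TA^\uparrow(\theta f,\theta f')\,\dd t .
\]
Since $\Sup(T)\in L^2$, we may compare coefficients of $\theta^k$:
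\[
\E\bigl[\Sup(T)\,\wick{\zeta^k}\bigr]=k!\,\mu\int_0^TA_k^\uparrow(f,f')\,\dd t
=\E\Bigl[\mu\int_0^T\wick{A_k^\uparrow(X_t,\dot X_t)}\,\dd t\;\wick{\zeta^k}\Bigr].
\]
The variables $\wick{\zeta^k}$ span a dense subspace of the $k$th chaos. So $\mu\int_0^T\wick{A_k^\uparrow(X_t,\dot X_t)}\,\dd t$ is the projection of $\Sup(T)$ on that chaos. Now apply \eqref{eq:positive}.
\end{proof}

\begin{lemma}\label{lem:taylor}
For any levels, including the single level $0$, $K$ is a smooth function of the free variables $(r,p,q)$ near the origin. Its Taylor series is $\mu^2\bigl(1+\sum_{k\ge1}P_k^\uparrow\bigr)$. Under the assumptions of Theorem~\ref{thm:main}, at every lag with $|r(t)|\le1/2$,
\begin{equation}
\Bigl|\frac{\Iup}{\mu^2}-\sum_{k=1}^{2m}P_k^\uparrow\Bigr|\le CR^{2m+1}. \label{eq:taylor}
\end{equation}
\end{lemma}

\begin{proof}
Near the origin, the covariance matrix of $(X_0,\dot X_0,X_t,\dot X_t)$ is close to the identity, so we may differentiate under the integral in \eqref{eq:K}. The derivative of a Gaussian density with respect to the covariance of two distinct coordinates is its mixed derivative in those coordinates. At the origin the density factorizes. By \eqref{eq:gen}, the Taylor term of degree $k$ is therefore
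\[
\frac{\mu^2}{k!}\bigl(r\partial_x\partial_{x'}+p\partial_x\partial_{y'}-p\partial_y\partial_{x'}+q\partial_y\partial_{y'}\bigr)^kA^\uparrow(x,y)A^\uparrow(x',y')\Big|_{0}=\mu^2P_k^\uparrow .
\]
Taylor's theorem gives \eqref{eq:taylor} when $R$ is below some positive constant. For $|r|\le1/2$, the density, conditional means and conditional variances in \eqref{eq:K} are bounded, and hence so is $K$. Enlarging $C$ covers the remaining values of $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)--(d)}

We use Lemmas~\ref{lem:algebra} and~\ref{lem:p} of Appendix~\ref{app:add}. Write $V(T)=\Var[\Sup(T)]/T$. For $f\ge0$, the quantity $M_T[f]$ increases with $T$ to $\int_0^\infty f\,\dd t$. In particular $M_T[r^{2m}]\ge c$ for $T\ge1$. Together with $M_T[\Omega]\ge0$, $\kappa\ne0$ and Lemma~\ref{lem:p}, this gives
\begin{equation}
1+M_T[W]\le C\,M_T[g^2+r^{2m}]\le C\Lambda(T),\qquad T\ge1. \label{eq:W}
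\end{equation}

\emph{Lower bound in (b).} Apply Lemma~\ref{lem:chaos} with $k=2$. By Lemma~\ref{lem:algebra}(i),(ii) and \eqref{eq:boundary},
\[
V(T)\ge\mu^2M_T[g^2]-C/T.
\]
Since $g$ is continuous and $g(0)=\nu>0$, we have $M_T[g^2]\ge c$ for $T\ge1$. Hence, for large $T$,
\begin{equation}
1+M_T[g^2]\le CV(T). \label{eq:second}
\end{equation}
Lemma~\ref{lem:chaos}, Lemma~\ref{lem:algebra}(i) and \eqref{eq:second} now give $M_T[P_k]\le CV(T)$ for each $k\le2m$. In particular $M_T[\Omega]\le CV(T)$. For $k=2m$, Lemma~\ref{lem:algebra}(iv) yields
\[
M_T[r^{2m}]\le CV(T)+C\,M_T\bigl[|g|R^{2m-1}\bigr].
\]
For every $\varepsilon>0$ we have $|g|R^{2m-1}\le3^{m-1}|g|R^m\le\varepsilon W+C_\varepsilon g^2$. By \eqref{eq:W} and \eqref{eq:second},
\[
M_T[r^{2m}]\le C_\varepsilon V(T)+C\varepsilon\,M_T[r^{2m}],
\]
with $C$ independent of $\varepsilon$. Choosing $\varepsilon$ small gives $M_T[r^{2m}]\le CV(T)$. Altogether, $\Lambda(T)\le CV(T)$.

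\emph{Upper bound in (b).} By Lemmas~\ref{lem:taylor} and~\ref{lem:algebra}, there is a polynomial $\Gamma(r,p)$, odd in $p$, such that
\begin{equation}
\frac{\Iup}{\mu^2}=\Psi+D\Gamma+\mathcal E,\qquad |\mathcal E|\le CRW\quad\text{wherever }|r|\le\tfrac12. \label{eq:normal}
\end{equation}
Indeed, $\mathcal E$ consists of three kinds of terms. The terms $g^2Q_{k-2}$ with $k\ge4$ are $O(Rg^2)$. The term $gQ_{2m-1}$ is $O\bigl(R^{m-1}(g^2+R^{2m})\bigr)$, where $m\ge2$. The Taylor remainder is $O(R^{2m+1})$.

It remains to treat $\mathcal B=\{t\ge0:|r(t)|>1/2\}$. For any $x$, the mass $\omega([x,x+1])$ is the expected weighted number of pairs of upcrossings with $t_1\in(0,1]$ and $t_2-t_1\in[x,x+1]$. Such pairs have $t_2\in(x,x+2]$. By stationarity and the Cauchy--Schwarz inequality,
\[
\omega([x,x+1])\le2\,\E[\Sup(1)^2]<\infty .
\]
Divide $[0,\infty)$ into cells of length $1/4$. Since $|r'|\le1$, we have $|r|\ge1/4$ on every cell that meets $\mathcal B$. The weight $(1-t/T)^+$ varies by at most $1/(4T)$ on a cell. So for each such cell $J_0$,
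\[
\int_{J_0}(1-t/T)^+\,\omega(\dd t)\le C\int_{J_0}(1-t/T)^+r^{2m}\,\dd t+C/T.
\]
At most $4T+1$ cells meet $[0,T)$. Summing, for $T\ge1$ we obtain
\[
\int_{\mathcal B}(1-t/T)^+\,\omega(\dd t)\le C\bigl(M_T[r^{2m}]+1\bigr).
\]
This bounds the contribution of the atoms in \eqref{eq:exact} and that of $K$ on $\mathcal B$. The functions $1$, $\Psi$ and $D\Gamma$ are bounded, so on $\mathcal B$ they are $O(r^{2m})$. Combining this with \eqref{eq:exact} and \eqref{eq:normal},
\[
V(T)=2\mu^2\Lambda(T)+O\bigl(M_T[W]+1\bigr).
\]
By \eqref{eq:W}, $V(T)\le C\Lambda(T)$. This proves (b).

\emph{Part (c).} Suppose $r\to0$. The function $q$ is the Fourier transform of a finite measure, so it is uniformly continuous. First and second difference quotients of $r$ therefore approximate $p$ and $-q$ uniformly, and $R\to0$. A decaying $r$ is not periodic, so only $\tau=0$ appears in \eqref{eq:exact}. Thus
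\[
V(T)=\hat\mu+2\mu^2\bigl(\Lambda(T)+M_T[D\Gamma]+M_T[\mathcal E]\bigr).
\]
By \eqref{eq:boundary}, $M_T[D\Gamma]\to0$. The function $\mathcal E$ is locally integrable because $\omega$ is locally finite. By \eqref{eq:normal}, $|\mathcal E|\le o(1)\,W$ as $t\to\infty$.

If $W$ is integrable, then so is $\mathcal E$, and \eqref{eq:sharp} holds with $b=\hat\mu+2\mu^2\int_0^\infty\mathcal E\,\dd t$. If $W$ is not integrable, then $M_T[W]\to\infty$ and $M_T[\mathcal E]=o(M_T[W])$. By \eqref{eq:W}, equation \eqref{eq:sharp} then holds with $b=0$.

\emph{Part (d).} If $\Fup$ is finite, then $\Lambda$ is bounded by (b), and \eqref{eq:criterion} follows from \eqref{eq:W}. So we may assume \eqref{eq:criterion} in proving both equivalences. Then $W$ is integrable by \eqref{eq:W}. Also $r\to0$, because $r$ is Lipschitz and lies in $L^{2m}$. As in (c), $\mathcal E$ is integrable and $R\to0$. Hence
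\[
\int_0^T\bigl(\Iup-\mu^2\Omega\bigr)\,\dd t=\mu^2\int_0^T\Bigl(\frac{g^2}{2}+\frac{\kappa^2r^{2m}}{(2m)!}+\mathcal E\Bigr)\dd t+\mu^2\,\Gamma\bigl(r(T),p(T)\bigr)
\]
converges as $T\to\infty$. Its Ces\`aro mean $M_T[\Iup-\mu^2\Omega]$ has the same limit. Since
\[
V(T)=\hat\mu+2\mu^2M_T[\Omega]+2M_T[\Iup-\mu^2\Omega],
\]
the ratio $V(T)/\mu$ has a finite limit exactly when $M_T[\Omega]$ does, and that limit is \eqref{eq:fano1}. Likewise $\int_0^\infty\Iup\,\dd t$ converges exactly when $\int_0^\infty\Omega\,\dd t$ does. In that case $L=\int_0^\infty\Omega\,\dd t$, and \eqref{eq:fano1} becomes \eqref{eq:fano2}. \qed

\section{Theory for the Crossing Process}\label{app:cross}

\begin{proof}[Proof of Corollary~\ref{cor:cross}]
Upcrossings and downcrossings of a level alternate, so $2\Sup(T)=S(T)+\Delta_T$ almost surely. The reflection $t\mapsto T-t$ preserves the law of $X$, leaves $S(T)$ unchanged, and changes the sign of $\Delta_T$. Hence $S(T)$ and $\Delta_T$ are uncorrelated, which gives the identity. The remaining claims follow from $|\Delta_T|\le\sum_iw_i$, the bound \eqref{eq:second}, and $\E[S(T)]=2\mu T$.
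\end{proof}

\section{Special Formulae for a Single Level}\label{app:single}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Here $m=2$, $s=1-u^2$ and $\Omega=u^2r+P_3$. Substituting $q=sr+g$ in \eqref{eq:P3} writes $P_3$ as a linear combination of $r^3$ and $rp^2$, plus a term $gQ_2$. We also have
\[
D(p^3)=-3s\,rp^2-3p^2g,\qquad D(r^2p)=2rp^2-s\,r^3-r^2g.
\]
If $s\ne0$, these identities give $rp^2\equiv gQ_2$ and then $r^3\equiv gQ_2$. If $s=0$, then $q=g$, and the second identity gives $P_3\equiv\frac23r^3+gQ_2$. In both cases
\begin{equation}
\Omega\equiv u^2\chi_u+gQ_2,\qquad |gQ_2|\le C(g^2+R^4)\le CW. \label{eq:Omega}
\end{equation}
By \eqref{eq:boundary} and \eqref{eq:W}, $M_T[\Omega]=u^2M_T[\chi_u]+O(M_T[g^2+r^4])$. Both $M_T[\Omega]$ and $M_T[\chi_u]$ are non-negative by \eqref{eq:positive}. It follows that $\Lambda(T)\asymp M_T[\chi_u+g^2+r^4]$.

For $|u|\le1$ we have $g^2+r^4=\psi_u$. For $|u|>1$ we have $s<0$, and the identity $rq=p^2-D(rp)$ gives
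\[
M_T[g^2]=M_T\bigl[q^2+2|s|p^2+s^2r^2\bigr]+O(1/T).
\]
In the other direction, $g^2+r^4\le C(r^2+q^2)$. So $M_T[g^2+r^4]\asymp M_T[\psi_u]$ in this case too. This proves the growth estimate, and shows that \eqref{eq:criterion} is equivalent to integrability of $\psi_u$.

Under \eqref{eq:criterion}, $W$ is integrable and $R\to0$. By \eqref{eq:Omega}, the integral $\int_0^\infty(\Omega-u^2\chi_u)\,\dd t$ then converges. The two criteria now follow from Theorem~\ref{thm:main}(d).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
The criterion in Theorem~\ref{thm:single} depends only on $|u|$. Suppose it holds for two different values of $|u|$. Then $r''+(1-u^2)r\in L^2$ for both values, so $r,r''\in L^2$. The same conclusion holds if the criterion is satisfied at one level with $|u|>1$. In either case $r^3$ and every $\psi_u$ are integrable. The criterion then reduces to convergence of $M_T[r]$, which does not involve $u$. It therefore holds at all non-zero levels.
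\end{proof}

\section{Derivation of the Oscillatory Asymptotics}\label{app:osc}

\begin{proof}[Proof of Corollary~\ref{cor:osc}]
Since $h'$ and $h''$ are $O(t^{-1-2\alpha})$ as $t\to\infty$,
\[
(r,p,q)=h\,(\cos\lambda t,\,-\lambda\sin\lambda t,\,\lambda^2\cos\lambda t)+O(t^{-1-2\alpha}),\qquad
g=(\nu-1+\lambda^2)\,h\cos\lambda t+O(t^{-1-2\alpha}).
\]
For odd $k$, $P_k$ is therefore an integrable function plus $h^k$ times a trigonometric polynomial. That polynomial changes sign under $t\mapsto t+\pi/\lambda$, so it has mean zero. Since $h$ decreases to zero, Dirichlet's test shows that $\int_0^\infty\Omega\,\dd t$ converges.

The same test allows us to replace $\cos^2\lambda t$ and $\cos^{2m}\lambda t$ by their means, $1/2$ and $4^{-m}\binom{2m}{m}$. This gives
\[
\Lambda(T)=\frac{(\nu-1+\lambda^2)^2}{4}\,M_T[h^2]+\frac{\kappa^2}{4^m(m!)^2}\,M_T[h^{2m}]+O(1).
\]
If $\beta>1$, then \eqref{eq:criterion} holds and Theorem~\ref{thm:main}(d) applies. If $\beta\le1$, the first term dominates unless its coefficient vanishes. A continuous function $f\sim t^{-\beta}$ satisfies $M_T[f]\sim\log T$ when $\beta=1$, and $M_T[f]\sim T^{1-\beta}/((1-\beta)(2-\beta))$ when $\beta<1$. Theorem~\ref{thm:main}(c) now gives the result.
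\end{proof}

\section{Additional Lemmas}\label{app:add}

\begin{lemma}\label{lem:algebra}
The following identities hold between polynomials in $r,p,q$.
\begin{itemize}
\item[(i)] $P_k^\uparrow=P_k-\frac\pi2(k-1)!\,a_{k-1}^2\,D(r^{k-1}p)$ for $k\ge1$.
\item[(ii)] $P_2=\frac12g^2-sD(rp)$.
\item[(iii)] $P_k\equiv g^2Q_{k-2}$ for even $k$ with $4\le k<2m$.
\item[(iv)] $P_{2m}\equiv\dfrac{\kappa^2}{(2m)!}\,r^{2m}+gQ_{2m-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $A_k^\uparrow=A_k+\sqrt{\pi/2}\,a_{k-1}x^{k-1}y$. Exchanging the two arguments of $\langle\cdot,\cdot\rangle$ replaces $p$ by $-p$. So does the substitution $y\mapsto-y$ in both arguments. Since $A_k$ is even in $y$, the polynomial $\langle A_k,x^{k-1}y\rangle$ is odd in $p$, and the two cross terms cancel. Finally,
\[
\langle x^{k-1}y,x^{k-1}y\rangle=(k-1)!\,\bigl(qr^{k-1}-(k-1)p^2r^{k-2}\bigr)=-(k-1)!\,D(r^{k-1}p).
\]

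(ii) Since $A_2=(y^2-sx^2)/2$, we get $P_2=(s^2r^2-2sp^2+q^2)/2$. Now use $D(rp)=p^2-rq$.

(iii) Let $G(x,y)=e^{-sx^2/2}B(y)$, with homogeneous parts $G_k$. By \eqref{eq:kappa}, the even part of $a$ is
\[
e^{-x^2/2}\,\E[\cosh Ux]=e^{-sx^2/2}+\frac{\kappa}{(2m)!}\,x^{2m}+O(x^{2m+2}).
\]
As $B$ is even, it follows that
\begin{equation}
A_k=G_k\quad\text{for even }k<2m,\qquad A_{2m}=G_{2m}+\frac{\kappa}{(2m)!}\,x^{2m}. \label{eq:AG}
\end{equation}
It therefore suffices to prove that
\begin{equation}
\langle G_k,G_k\rangle\equiv g^2Q_{k-2}\qquad\text{for every even }k\ge2. \label{eq:div}
\end{equation}
For $s=1$ this is the divisibility property discovered in \cite{ABF}. We give a short proof of it and then pass to general $s$.

When $s=1$, $G$ is the function $A$ associated with the single level $0$, and $a_{k-1}=0$ for even $k$. For that level, let $Z$ be the part of $K/\mu^2$ that is even under $(r,p,q)\mapsto-(r,p,q)$. By Lemma~\ref{lem:taylor} and (i), the degree-$k$ Taylor term of $Z$ is $\langle G_k,G_k\rangle$. The sign change fixes $\sigma^2$ and reverses $\varrho$, and $2\pi J(0,0;\varrho)=\sqrt{1-\varrho^2}+\varrho(\pi/2+\arcsin\varrho)$. Hence
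\[
Z=\frac{\sigma^2}{\sqrt{1-r^2}}\Bigl(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\Bigr),\qquad \partial_qZ=\frac{\arcsin\varrho}{\sqrt{1-r^2}}.
\]
Put $\gamma(r)=\arcsin r/\sqrt{1-r^2}$, so that $\gamma'=(1+r\gamma)/(1-r^2)$. On the plane $q=r$, equation \eqref{eq:regression} gives $\varrho=r$. On that plane we thus have $Z=1+r\gamma-p^2\gamma'$ and $\partial_qZ=\gamma$. Consequently
\[
Z-1+\bigl(p^2\gamma'(r)-q\gamma(r)\bigr)
\]
vanishes on $q=r$ together with its $q$-derivative. Each of its homogeneous Taylor terms is therefore divisible by $(q-r)^2$. These terms are even in $p$, and so are the quotients. Since $p^2\gamma'-q\gamma=D(p\gamma(r))$, this proves \eqref{eq:div} for $s=1$.

For $s>0$, rescaling $x$ by $\sqrt s$ shows that $\langle G_k,G_k\rangle$ is obtained from its value at $s=1$ by the substitution $(r,p^2,q)\mapsto(sr,sp^2,q)$. Both sides are polynomial in $s$, so this holds for every real $s$. The substitution sends $q-r$ to $g$. It sends $p^2\gamma'(r)-q\gamma(r)$ to $sp^2\gamma'(sr)-q\gamma(sr)=D(p\gamma(sr))$. This proves \eqref{eq:div} in general.

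(iv) For $f$ homogeneous of degree $k$, we have $\langle x^k/k!,f\rangle=f(r,p)$ and $\langle f,x^k/k!\rangle=f(r,-p)$. By \eqref{eq:AG},
\[
P_{2m}=\langle G_{2m},G_{2m}\rangle+2\kappa\,G_{2m}(r,p)+\frac{\kappa^2}{(2m)!}\,r^{2m}.
\]
The first term is covered by \eqref{eq:div}. For the second, note that $B''(y)=B(y)-yB'(y)=e^{-y^2/2}$. Viewing $G$ as a function of $(r,p)$, we get
\[
\partial_rG-D(\partial_pG)=\partial_rG-p\,\partial_r\partial_pG+q\,\partial_p^2G=g\,e^{-(sr^2+p^2)/2}.
\]
Taking terms of degree $2m-1$ gives $\partial_rG_{2m}-D(\partial_pG_{2m})=gQ_{2m-2}$. By Euler's identity,
\[
2m\,G_{2m}=r\,\partial_rG_{2m}+p\,\partial_pG_{2m}=r\bigl(\partial_rG_{2m}-D(\partial_pG_{2m})\bigr)+D\bigl(r\,\partial_pG_{2m}\bigr).
\]
The polynomial $r\,\partial_pG_{2m}$ is odd in $p$, so $G_{2m}(r,p)\equiv gQ_{2m-1}$.
\end{proof}

\begin{lemma}\label{lem:p}
For all $T>0$, $M_T[p^{2m}]\le C\bigl(M_T[g^2+r^{2m}]+1\bigr)$.
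\end{lemma}

\begin{proof}
We have $p^{2m}=D(rp^{2m-1})+(2m-1)\,rq\,p^{2m-2}$. By Young's inequality, the relation $q=sr+g$ and the boundedness of $g$,
\[
(2m-1)\,|rq|\,p^{2m-2}\le\tfrac12p^{2m}+C|rq|^m\le\tfrac12p^{2m}+C\bigl(r^{2m}+g^2\bigr).
\]
Apply $M_T$, use \eqref{eq:boundary}, and move $\frac12M_T[p^{2m}]$ to the left side.
\end{proof}

\end{document}
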